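\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\underline k}
\newcommand{\ku}{\overline k}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Exact Power of Weighted Change-Point Tests]
{Exact Asymptotic Power and Optimality of Weighted Change-Point Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
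We determine the asymptotic power of change-point tests based on weighted U-statistics when the location of the change, its height and the weights all vary with the sample size. For independent data, Dehling, Vuk and Wendler showed that the power against an early change of fixed height jumps from the level $\alpha$ to $1$ at a critical location. We show that the transition follows the curve $\alpha+(1-\alpha)\Phi$, for independent or absolutely regular data and for a large class of weights. For normal data, the same curve bounds the power of arbitrary tests. Outside a set of locations of bounded logarithmic length, every test is nearly matched by a weighted CUSUM test, and a single weight is optimal at almost all early and late locations.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we calculate the power of weighted change-point tests in the range where it passes from trivial to full, and we ask whether any other test can do better. Weights are used in order to detect changes close to the ends of the sample. We will see that for such changes the power typically depends on the weights through two numbers only: the size of the test and the weight at the true change-point.

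We work with observations
\begin{equation}\label{model}
X_i=\mu+\Delta\,1_{\{i>m\}}+\xi_i,\qquad 1\le i\le n,
\end{equation}
where $\mu$ is unknown and $(\xi_i)_{i\in\mathbb Z}$ is strictly stationary. The hypothesis $H:\Delta=0$ is tested against a change of height $\Delta=\Delta_n$ at time $m=m_n\in\{1,\dots,n-1\}$. For an odd measurable function $g$, put
\[
U_n(k)=\sum_{i=1}^k\sum_{j=k+1}^n g(X_j-X_i),\qquad
T_n^\gamma=\max_{1\le k<n}\frac{|U_n(k)|}{n^{3/2}\big(\frac kn(1-\frac kn)\big)^\gamma}.
\]
The kernels $g(x)=x$ and $g(x)=\frac12\operatorname{sign}(x)$ give the CUSUM and the Wilcoxon test.

The null distribution of such statistics is treated by \citet{CH} for independent data, and by \citet{DFGW} and \citet{DVW22} under weak dependence. Local alternatives for unweighted statistics were studied by \citet{Sz} and \citet{Fe}, and recently, for related U-statistic tests, by \citet{DVoW}. \citet{HMR} compared CUSUM and R\'enyi statistics under changes near the ends. \citet{Go} and \citet{Hu} proved asymptotic normality of change-point statistics when the change dominates the noise. Our starting point is the work of \citet{DVW}, whose theorems we quote with the numbers of the arXiv version. They consider i.i.d.\ noise, a fixed height, a fixed $\gamma\in(0,\frac12)$ and $m\sim cn^\kappa$, where $\kappa=\frac{1-2\gamma}{2(1-\gamma)}$. Their Theorems 3 and 4 show that the power tends to $\alpha$ when $c$ is below a critical constant and to $1$ when $c$ is above it. The critical case is not covered. For $\gamma=0$, their Theorem 2 gives instead a power that is continuous in $c$. Concerning optimality, \citet{VFLR} showed that the minimax detection threshold for the standardized height of a change in normal data is $(1+o(1))\sqrt{2\log\log n}$, and that changes far from the ends can be detected at a lower, location-dependent threshold. Knowing the threshold up to a factor $1+o(1)$ does not determine the power there, because the transition takes place in a window of bounded width.

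In the present paper, we first find the limit of the power of $T_n^{\gamma_n}$ for general sequences of locations, heights and exponents, allowing dependent noise (Theorem~\ref{th1}). This contains the results of \citet{DVW} on early changes, settles the critical case, and connects the cases $\gamma=0$ and $\gamma>0$. Theorem~\ref{th2} gives the power for general weights, including $\gamma=\frac12$. It does not require a limit law under $H$. For i.i.d.\ noise, both theorems need only second moments. Theorem~\ref{th3} gives one weight that is at least as good as all exponents $\gamma\in[0,\frac12]$, at whatever rate the change approaches the ends. Finally, Theorem~\ref{th4} is a finite-sample converse for arbitrary tests with normal data.

Some of the ideas come from other problems. Power functions of the form $\alpha+(1-\alpha)\Phi$ are known in the detection of a signal in one of many independent Gaussian channels, and so is the method of truncated likelihood ratios that we use for Theorem~\ref{th4}; see \citet{IS}, and \citet{BG} for channels with unequal prior probabilities. The idea of counting the directions in which a test can be powerful appears in \citet{Ja}. The weight in Theorem~\ref{th3} is taken from \citet{DW}.

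\section{Notation and assumptions}

Let $\xi,\xi'$ be independent copies of $\xi_0$, and write $\|f\|_p=(\E|f(\xi)|^p)^{1/p}$. The heights $\Delta_n$ belong to a set $\cD\subset\R$ containing $0$. We define
\begin{gather*}
u(\Delta)=\E g(\xi'-\xi+\Delta),\qquad g_\Delta(x,y)=g(y-x+\Delta)-u(\Delta),\\
f_\Delta(x)=\E g_\Delta(x,\xi'),\qquad
\sigma^2(\Delta)=\sum_{l\in\mathbb Z}\Cov\big(f_\Delta(\xi_0),f_\Delta(\xi_l)\big).
\end{gather*}
Let $\beta(l)$ be the coefficients of absolute regularity of $(\xi_i)$. \emph{Throughout the paper}, we assume that $\sigma:=\sigma(0)>0$ and that one of the following conditions holds.
\begin{itemize}
\item[(A1)] The $\xi_i$ are i.i.d., and the variables $g_\Delta(\xi,\xi')^2$, $\Delta\in\cD$, are uniformly integrable. In this case we put $p=2$.
\item[(A2)] For some $p>2$ we have $\sum_l l\,\beta(l)^{1-2/p}<\infty$, and the $p$-th absolute moments of $g_\Delta(\xi,\xi')$ and $g_\Delta(\xi_0,\xi_l)$ are bounded over $\Delta\in\cD$, $l\ge1$.
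\end{itemize}
For a single height, (A1) says that the kernel and its shift are square integrable, which is what the proofs of \citet{DVW} use. One can take $\cD=\R$ for bounded kernels, and for the CUSUM kernel if $\E|\xi|^p<\infty$. We treat $\sigma$ as known.

It is convenient to describe weights by thresholds $b_n(k)\in(0,\infty]$. The \emph{weighted test} with these thresholds rejects $H$ if
\[
|Z_k|>b_n(k)\ \text{ for some } 1\le k<n,\qquad\text{where }\ Z_k=\frac{U_n(k)}{\sigma\sqrt{nk(n-k)}}.
\]
We denote its size by $\alpha_n$ and its power against $(m_n,\Delta_n)$ by $\pi_n$. The test that rejects when $T_n^\gamma>q$ has thresholds
\begin{equation}\label{bgamma}
b_n(k)=\frac q\sigma\Big(\frac kn\Big(1-\frac kn\Big)\Big)^{\gamma-1/2}.
\end{equation}
We measure locations on the logistic scale and put
\[
s_k=\log\frac k{n-k},\qquad \rho_k=e^{-|s_k-s_m|/2},\qquad t=\frac mn,\qquad N=\frac{m(n-m)}n .
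\]
The approximate mean and variance of $Z_m$ are
\[
\theta_n=\frac{\sqrt N\,u(\Delta_n)}\sigma,\qquad
v_n^2=\frac{(1-t)\sigma^2(\Delta_n)+t\,\sigma^2(-\Delta_n)}{\sigma^2}.
\]
We also need $d_n=\|f_{\Delta_n}-f_0\|_p+\|f_{-\Delta_n}-f_0\|_p$, which is bounded by Jensen's inequality. The position of the alternative relative to the threshold is described by the following condition.
\begin{itemize}
\item[(B)] $x_n:=|\theta_n|-b_n(m)\to x\in[-\infty,\infty]$. If $x$ is finite, then $v_n\to v>0$ and $N\to\infty$. For the CUSUM kernel with i.i.d.\ normal noise, $N\to\infty$ is not required.
\end{itemize}
If $x$ is infinite, we set $v=1$. Finally, $\Phi$ is the standard normal distribution function, $W$ a Wiener process and $W^{(0)}$ a Brownian bridge.

\begin{remark}\label{remB}
(i) Suppose that $b_n(m)\to\infty$, that $u$ is bounded on $\cD$, and that $\sigma(\pm\Delta)$ is bounded away from zero on $\cD$. Then every subsequence has a further subsequence satisfying (B). Limit theorems under (B) therefore yield approximations that are uniform in $m$ and $\Delta$.

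(ii) By Lemma~\ref{lem:dec} below, $Z_m=\theta_n+O_P(1)$. Hence $x_n\to\infty$ implies $\pi_n\to1$ for all thresholds.
\end{remark}

\section{Changes with varying location and height}

In this section we study $T_n^{\gamma_n}$ for exponents below $\frac12$. For $0<\lambda<1$, let $\phi_\tau(\lambda)=\min\{\lambda/\tau,(1-\lambda)/(1-\tau)\}$, with $\phi_0(\lambda)=1-\lambda$ and $\phi_1(\lambda)=\lambda$.

\begin{theorem}\label{th1}
We consider model \eqref{model}. Let $q>0$, $0\le\gamma_n\to\gamma<\frac12$, $t\to\tau$, and $a_n:=\sqrt n\,t(1-t)u(\Delta_n)\to a\in\R$. Put
\[
G(q)=\P\Big(\sup_{0<\lambda<1}\frac{|\sigma W^{(0)}(\lambda)+a\phi_\tau(\lambda)|}{(\lambda(1-\lambda))^\gamma}\le q\Big).
\]
\begin{itemize}
\item[(i)] If $0<\tau<1$ and $d_n\to0$, then $\P(T_n^{\gamma_n}\le q)\to G(q)$.
\item[(ii)] If $\tau\in\{0,1\}$ and {\rm(B)} holds for the thresholds \eqref{bgamma} with exponent $\gamma_n$, then
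\[
\P(T_n^{\gamma_n}\le q)\longrightarrow \Phi(-x/v)\,G(q).
\]
\end{itemize}
\end{theorem}

The parameters are linked by the identity
\begin{equation}\label{ratio}
\frac{\theta_n}{b_n(m)}=\frac{a_n}{q\,(t(1-t))^{\gamma_n}} .
\end{equation}
In particular, the test is consistent in the remaining case $|a_n|\to\infty$.

\begin{remark}
(i) Part (i) is the two-sided form of Theorem 1 of \citet{DVW}, extended to dependent noise. Now let $\Delta$ and $\gamma$ be fixed and $m\sim cn^\kappa$. By \eqref{ratio}, $x=\infty$ for $q<c^{1-\gamma}|u(\Delta)|$ and $x=-\infty$ for $q>c^{1-\gamma}|u(\Delta)|$. Moreover, $a=0$ if $\gamma>0$, and $a=cu(\Delta)$ if $\gamma=0$. Their Theorems 2--4 thus correspond to the cases $x=\pm\infty$ of part (ii).

(ii) Both factors in part (ii) can be nontrivial at the same time. Let $\Delta$ be fixed, $m\sim c\sqrt n$ and $\gamma_n\log n\to2h\in(0,\infty)$. As long as $c|u(\Delta)|<qe^{-h}$, the limit power is that of the unweighted test. At $c|u(\Delta)|=qe^{-h}$, the normal factor carries it to $1$.
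\end{remark}

For a fixed height we obtain the whole power curve. Let $q_\alpha$ be the asymptotic critical value, that is, $G(q_\alpha)=1-\alpha$ for $a=0$.

\begin{corollary}\label{cor:window}
Let $0<\gamma<\frac12$, and let $\Delta$ be fixed with $u(\Delta)\ne0$ and $\sigma(\Delta)>0$. Put $m_n^*=(q_\alpha/|u(\Delta)|)^{1/(1-\gamma)}n^\kappa$. Then, uniformly in $1\le m\le n/2$,
\[
\P(T_n^\gamma>q_\alpha)=\alpha+(1-\alpha)\,\Phi\Big(\frac{(1-\gamma)|u(\Delta)|}{\sigma(\Delta)}\cdot\frac{m-m_n^*}{\sqrt{m_n^*}}\Big)+o(1).
\]
\end{corollary}

\begin{proof}
It suffices to consider sequences with $(m-m_n^*)/\sqrt{m_n^*}\to y\in[-\infty,\infty]$. We have
\[
x_n=\sigma^{-1}|u(\Delta)|\sqrt N\big(1-(m_n^*/N)^{1-\gamma}\big).
\]
If $y$ is finite, then $N=m+o(1)$ because $\kappa<\frac12$. Hence $x=(1-\gamma)|u(\Delta)|y/\sigma$ and $v=\sigma(\Delta)/\sigma$. As $x_n$ is increasing in $m\le n/2$, we have $x=y$ if $y$ is infinite. For $y<\infty$ we apply Theorem~\ref{th1}(ii) with $a=0$, and for $y=\infty$ we use Remark~\ref{remB}(ii).
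\end{proof}

So the transition takes of the order of $n^{\kappa/2}$ observations, and the power at the critical location tends to $(1+\alpha)/2$. For the CUSUM kernel, $u(\Delta)=\Delta$ and $\sigma(\Delta)=\sigma$. For the Wilcoxon kernel, i.i.d.\ noise with continuous distribution function $F$, and $\Delta>0$, we get
\[
u(\Delta)=\P(0<\xi'-\xi\le\Delta),\qquad \sigma^2(\Delta)=\Var F(\xi-\Delta).
\]
The width of the window is governed by this variance, which in general differs from the null variance $1/12$.

\section{General weights}

We now allow thresholds of any shape, subject to two conditions.
\begin{itemize}
\item[(W1)] $b_n(k)\to\infty$ and $b_n(n-k)\to\infty$ for every fixed $k$.
\item[(W2)] $b_n(m)<\infty$, and there are $\eps_n\in(0,1]$ such that $b_n(m)^{\eps_n}\to\infty$ and
\begin{equation}\label{cone}
b_n(k)\ge b_n(m)\,\rho_k^{1-\eps_n}\qquad\text{for all }1\le k<n.
\end{equation}
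\end{itemize}
The first condition prevents a bounded number of observations from causing a false alarm. The second says that the threshold at the change-point is large and that, away from it, the thresholds decrease more slowly than the signal $\theta_n\rho_k$. For the kernel we assume
\begin{itemize}
\item[(K)] $d_n=O\big((|u(\Delta_n)|+b_n(m)/\sqrt N)^\nu\big)$ for some $\nu\in(0,1]$.
\end{itemize}
This holds for every kernel if $\Delta$ is fixed and $u(\Delta)\ne0$. It holds for all heights for the CUSUM kernel, where $d_n=0$. It also holds for all heights if $g$ is bounded and monotone, like the Wilcoxon kernel. Indeed, $f_\Delta-f_0+u(\Delta)$ is then bounded, has constant sign and has mean $u(\Delta)$, so that $d_n=O(|u(\Delta_n)|^{1/p})$.

\begin{theorem}\label{th2}
We consider model \eqref{model}. Under {\rm(B)}, {\rm(W1)}, {\rm(W2)} and {\rm(K)},
\[
\pi_n=\alpha_n+(1-\alpha_n)\,\Phi(x/v)+o(1).
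\]
\end{theorem}

\begin{remark}\label{remW}
(i) As a function of $s=\log\frac\lambda{1-\lambda}$, the function $\log(\lambda(1-\lambda))$ has derivative $1-2\lambda$. Hence thresholds proportional to \eqref{bgamma} satisfy \eqref{cone} with $\eps_n=1-|1-2\gamma|$. This is positive for all $0<\gamma<1$. One may also trim the statistic by setting $b_n(k)=\infty$ at any indices other than $m$.

(ii) The condition $b_n(m)^{\eps_n}\to\infty$ is sharp. Take \eqref{bgamma} with $\gamma_n\to0$ and $t\to0$, so that the condition reads $t^{\gamma_n}\to0$. If instead $t^{\gamma_n}\to\vartheta>0$, take the CUSUM kernel and heights with $a=q\vartheta/2$. Then $x=-\infty$, and by Theorem~\ref{th1} the power tends to $1-G(q)$. For $0\le a<q$, the reflection principle gives $G(q)=\sum_{j\in\mathbb Z}(-1)^je^{-2jq(jq-a)/\sigma^2}$. This function of $a$ is analytic, nonconstant and, by Anderson's inequality, nonincreasing. So it is strictly decreasing, and the limit power exceeds the limit size.
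\end{remark}

Constant thresholds correspond to $\gamma=\frac12$. Together with Remark~\ref{remB}(i), we obtain the following corollary.

\begin{corollary}\label{cor:half}
Take the CUSUM or the Wilcoxon kernel, and assume that $u$ is bounded and $\sigma(\pm\Delta)$ is bounded away from zero on $\cD$. If $b_n(k)\equiv b_n\to\infty$, then, uniformly in $1\le m<n$ and $\Delta_n\in\cD$,
\[
\pi_n=\alpha_n+(1-\alpha_n)\,\Phi\big((|\theta_n|-b_n)/v_n\big)+o(1).
\]
This applies in particular to the Darling--Erd\H{o}s critical values $b_n=\sqrt{2\log\log n}+o(1)$.
\end{corollary}

Theorem~\ref{th2} suggests choosing the thresholds as low as the level permits. Following \citet{DW}, we put
\[
L(\lambda)=\log\log\frac e{4\lambda(1-\lambda)},\qquad
\ell_c(\lambda)=\big(c+2L(\lambda)+2\log(1+L(\lambda)^2)\big)^{1/2}.
\]

\begin{theorem}\label{th3}
Assume {\rm(A2)}, and let $0<\alpha<1$. There is a constant $c>0$, depending only on $\alpha$, such that the test with thresholds $b_n(k)=\ell_c(k/n)$ satisfies $\alpha_n\to\alpha$. If $t(1-t)\to0$ and {\rm(B)} and {\rm(K)} hold, then
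\[
\pi_n=\alpha+(1-\alpha)\,\Phi\Big(\frac{|\theta_n|-\sqrt{2\log|s_m|}}{v}\Big)+o(1).
\]
\end{theorem}

\begin{remark}
Let $t(1-t)\to0$. If $|\theta_n|-\ell_c(t)$ is bounded above, then $a=0$ and $x=-\infty$ in Theorem~\ref{th1}. So whenever the limit power of some $T_n^\gamma$ with $\gamma<\frac12$ exceeds $\alpha$, the test of Theorem~\ref{th3} is consistent. For a fixed height, its critical location is $m\sim2\sigma^2u(\Delta)^{-2}\log\log n$. Since $|s_m|\le\log n$, its limit power is also at least that in Corollary~\ref{cor:half} with Darling--Erd\H{o}s critical values and $\alpha_n\to\alpha$. In contrast to the latter test, it detects a change in the center as soon as $|\theta_n|\to\infty$.
\end{remark}

\subsection{Envelope power for an unknown location}

\citet{DVW} compare weighted tests with the Neyman--Pearson test, which knows the location of the change. Here we bound the power that one test can have at many locations at once. Let the $\xi_i$ be i.i.d.\ standard normal and $g(x)=x$, and write $\theta=\sqrt N\Delta$. A test is any measurable function $\varphi:\R^n\to[0,1]$. It has level $\alpha$ if $\E\varphi\le\alpha$ under $H$ for all $\mu$. Its power $\pi_\varphi(m,\Delta)$ is the infimum of $\E\varphi$ over $\mu$, which is the usual power if $\varphi$ is shift invariant. We group the locations into the \emph{cells}
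\[
I_j=\{k:\ j\le s_k<j+1\},\qquad j\in\mathbb Z,
\]
of which $2\log n+O(1)$ are nonempty. We put $\Pi(z)=\alpha+(1-\alpha)\Phi(z)$.

\begin{theorem}\label{th4}
Let $n\ge2$ and $\alpha,\eta\in(0,1)$, and let $\varphi$ be any test of level $\alpha$.
\begin{itemize}
\item[(i)] For every $y\ge0$, at most $7\eta^{-2}e^{(y-\eta)^2/2}$ cells contain a location $m$ such that
\begin{equation}\label{beat}
\pi_\varphi(m,\Delta)>\Pi(|\theta|-y)+\eta\qquad\text{for some }\Delta\in\R.
\end{equation}
\item[(ii)] There is a weighted CUSUM test $\varphi^*$ of level $\alpha$ such that
\[
\pi_{\varphi^*}(m,\Delta)\ge\pi_\varphi(m,\Delta)-3\eta
\]
for all $\Delta\in\R$ and all $m$ outside at most $K(\alpha,\eta)$ cells. The number $K(\alpha,\eta)$ depends neither on $n$ nor on $\varphi$.
\end{itemize}
\end{theorem}

Choosing $y=\sqrt{2\log J}$ in part (i) gives a converse to Theorem~\ref{th3}.

\begin{corollary}\label{cor:env}
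Let $J\ge1$. Every test $\varphi$ of level $\alpha$ satisfies
\[
\pi_\varphi(m,\Delta)\le\Pi\big(|\theta|-\sqrt{2\log|s_m|}\big)+\eta
\]
for all $\Delta$ and all $m$ with $1\le|s_m|\le J$, except in at most $12\eta^{-2}Je^{-\eta\sqrt{2\log J}}$ cells.
\end{corollary}

The number of exceptional cells is $o(J)$. Thus, for any $J_n\to\infty$ with $J_n\le\log n$, the test of Theorem~\ref{th3} can be beaten by a fixed margin only in a vanishing proportion of the cells with $|j|\le J_n$. Some exceptions are unavoidable in Corollary~\ref{cor:env}, because a test may spend its whole level on one location.

\section{Proofs}

We write $\theta=\theta_n$, $b_k=b_n(k)$, $b=b_n(m)$ and $r_k=|s_k-s_m|/2$, so that $\rho_k=e^{-r_k}$. For a set $K$ of indices, $\cR(K)$ is the event that $|Z_k|>b_k$ for some $k\in K$. For events, $A_n\approx B_n$ means $\P(A_n\triangle B_n)\to0$. Constants $C$ may change from line to line. The results that we quote are collected in Section~\ref{sec:aux}.

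Under (A2), the monotonicity of $\beta$ gives
\begin{equation}\label{betarate}
\beta(l)=O(l^{-2p/(p-2)}).
\end{equation}
Hence Lemma~\ref{aux:max}(i) applies, and so does Lemma~\ref{aux:asip} with $p'$ close to $2$. By Lemma~\ref{aux:mix}, the autocovariances of $f_{\pm\Delta}(\xi_i)$ are bounded by a summable sequence, uniformly in $\Delta\in\cD$.

In Theorems \ref{th1} and \ref{th2} we may pass to subsequences. Replacing $g$ by $-g$, we can assume $\theta\ge0$. Reversing time replaces $(m,\Delta,Z_k)$ by $(n-m,-\Delta,-Z_{n-k})$ and preserves the assumptions, with $-\cD$ in place of $\cD$. So we can also assume $t\le\frac12$ and $t\to\tau$.

\subsection{Proof of Theorem \ref{th1}}

Since $g$ is odd, the Hoeffding decomposition reads
\[
g(y-x+\Delta)=u(\Delta)+f_\Delta(x)-f_{-\Delta}(y)+\psi_\Delta(x,y),
\]
where $\E\psi_\Delta(x,\xi)=\E\psi_\Delta(\xi,y)=0$. Put $S_k=\sum_{i\le k}f_0(\xi_i)$, $w_k=\sigma\sqrt{nk(n-k)}$, $\kl=\min(k,m)$ and $\ku=\max(k,m)$. The pairs in $U_n(k)$ that are affected by the change are those with $i\le\kl$ and $j>\ku$. Their number satisfies
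\begin{equation}\label{ident}
\kl(n-\ku)/w_k=\rho_k\sqrt N/\sigma .
\end{equation}
We obtain $Z_k=\theta\rho_k+V_k+R_k$, where $V_k=Y_k+D_k$ and
\begin{align*}
Y_k&=\big((n-k)S_k-k(S_n-S_k)\big)/w_k,\\
D_k&=\frac{n-\ku}{w_k}\sum_{i\le\kl}(f_{\Delta}-f_0)(\xi_i)-\frac{\kl}{w_k}\sum_{j>\ku}(f_{-\Delta}-f_0)(\xi_j),\\
w_kR_k&=\sum_{i\le k<j}\psi_0(\xi_i,\xi_j)+\sum_{i\le\kl,\ j>\ku}(\psi_\Delta-\psi_0)(\xi_i,\xi_j).
\end{align*}
We analyze these terms in three lemmas.

\begin{lemma}\label{lem:dec}
{\rm(i)} $\max_k|R_k|=O_P(n^{-1/3})$.

{\rm(ii)} For all $l$ and $0<\delta\le1$, we have $\E V_l^2\le C$ and $\E\max_{k:|s_k-s_l|\le\delta}(V_k-V_l)^2\le C\delta$. In particular, $\E\max_{k\in I_j}V_k^2\le C$ for every cell $I_j$.
\end{lemma}

\begin{proof}
(i) Let $\psi$ be $\psi_0$ or $\psi_\Delta$, and let $I,J$ be intervals with $\max I<\min J$. For $i,i'\in I$ and $j,j'\in J$, put $h=\max(|i-i'|,|j-j'|)$. If $h>0$, then the smallest or the largest of the four indices has distance at least $h$ from the other three. When the corresponding variable is replaced by an independent copy, the mean of $\psi(\xi_i,\xi_j)\psi(\xi_{i'},\xi_{j'})$ becomes zero. So this mean vanishes under (A1). Under (A2) it is $O(\beta(h)^{1-2/p})$, by the Cauchy--Schwarz inequality and Lemma~\ref{aux:mix}(ii) with $r=p/2$. For given $(i,j)$ and $h>0$ there are at most $8h$ pairs $(i',j')$. Therefore
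\[
\E\Big(\sum_{i\in I}\sum_{j\in J}\psi(\xi_i,\xi_j)\Big)^2\le C|I||J|.
\]
The process $w_kR_k$ vanishes at $k=0$ and $k=n$. Its increment from $k$ to $l>k$ is a signed sum of a bounded number of such double sums, each with $|I||J|\le n(l-k)$. Lemma~\ref{aux:max}(ii) gives $\E\max_{k\le K}(w_kR_k)^2\le CnK\log^2n$, and likewise from the right end. Summing over dyadic ranges of $k$ and of $n-k$, we get $\E\max_kR_k^2\le Cn^{-1}\log^3n$.

(ii) $V_k$ is a sum of four terms of the form $\pm c(k)\Sigma(n_k)$. Here $\Sigma$ is a forward or backward partial sum process of a centered function with bounded $L^p$-norm, $n_k\in\{k,n-k,\kl,n-\ku\}$, and $c(k)^2n_k\le\sigma^{-2}$. We have
\[
|s_k-s_l|=\Big|\log\frac kl\Big|+\Big|\log\frac{n-k}{n-l}\Big|.
\]
So $|s_k-s_l|\le\delta$ implies $|c(k)-c(l)|\le C\delta c(l)$ and $|n_k-n_l|\le C\delta n_l$. Both bounds now follow from Lemma~\ref{aux:max}(i).
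\end{proof}

\begin{lemma}\label{lem:ind}
Assume {\rm(B)} with finite $x$. Let $0\le K_1=o(m)$. Let $K_2=m$ if $\tau=0$, and $0\le n-K_2=o(n)$ if $\tau>0$. If the events $A_n$ depend only on the $\xi_i$ with $i\notin(K_1,K_2]$, then
\[
\P(A_n\cap\{V_m\le z\})=\P(A_n)\Phi(z/v)+o(1)\qquad\text{for every }z\in\R.
\]
\end{lemma}

\begin{proof}
By definition,
\[
\sigma V_m=\frac{\sqrt{1-t}}{\sqrt m}\sum_{i\le m}f_{\Delta}(\xi_i)-\frac{\sqrt t}{\sqrt{n-m}}\sum_{j>m}f_{-\Delta}(\xi_j).
\]
If $\tau=0$, the second term is $o_P(1)$ and we drop it. In the normal CUSUM case with bounded $m$, we have $K_1=0$ eventually, and the claim is immediate. So let $m\to\infty$. With an error $o_P(1)$, we can restrict the first sum to $(K_1+\sqrt m,m-\sqrt m]$ and, if $\tau>0$, the second to $(m,K_2-\sqrt m]$. By Lemma~\ref{aux:mix}(i), the joint law of $(\xi_i)_{i\le K_1}$, the restricted sums and $(\xi_i)_{i>K_2}$ is within $o(1)$ of the product law in total variation.

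It remains to show that $M^{-1/2}\sum_{i\le M}f_{\pm\Delta_n}(\xi_i)$, where $M=M_n\to\infty$, is asymptotically normal with variance $\sigma^2(\pm\Delta_n)$. We may assume that these variances converge. Under (A1) this is Lindeberg's theorem. Under (A2), we use blocks of length $\lfloor M^\omega\rfloor$, where $\frac{p-2}{2p}<\omega<\frac{p-2}{2p-2}$, separated by gaps of length $\lceil M^{(p-2)/(2p)}\rceil$. The gaps and the remainder have variance $o(M)$. By \eqref{betarate} and Lemma~\ref{aux:mix}(i), the blocks can be made independent at a cost $O(M^{-\omega})$ in total variation. The variance of a block, divided by its length, is $\sigma^2(\pm\Delta_n)+o(1)$. By Minkowski's inequality, the Lyapunov sum of order $p$ is $O(M^{1-\omega+p\omega-p/2})=o(1)$.
\end{proof}

\begin{lemma}\label{lem:loc}
Assume {\rm(B)} with $x<\infty$. Let $b\to\infty$, and let \eqref{cone} hold with $\liminf\eps_n\log b>0$. Put $\cN=\{k:r_k\le\frac18\log b\}$. Then $\cR(\cN)\approx\{V_m>-x\}$, where the last event is empty if $x=-\infty$.
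\end{lemma}

\begin{proof}
For $k\in\cN$ with $r_k>b^{-1/4}$ and for large $n$, we have
\[
b_k-\theta\rho_k\ge b\rho_k(e^{\eps_nr_k}-1)-\max(x_n,0)\ge\eps_nb^{5/8}-C\ge\sqrt b .
\]
Since $\cN$ meets $O(\log b)$ cells, Lemma~\ref{lem:dec} gives $\max_{\cN}|V_k+R_k|=O_P(\sqrt{\log b})$. So the probability of a rejection at one of these $k$ tends to zero.

Uniformly over $r_k\le b^{-1/4}$, we have $\rho_k\to1$ and $V_k+R_k=V_m+o_P(1)$. As $b_k\ge b\rho_k$, it follows that
\[
Z_k-b_k\le x_n\rho_k+V_m+o_P(1),\qquad -Z_k-b_k\le-b\rho_k+O_P(1).
\]
This settles the case $x=-\infty$. The first relation is an equality at $k=m$. So for finite $x$, the maximum of $|Z_k|-b_k$ over this range is $x+V_m+o_P(1)$. The claim follows, because $V_m$ has a continuous limit law by Lemma~\ref{lem:ind}.
\end{proof}

We turn to the theorem. Let $K_\delta=\{k:\delta\le k/n\le1-\delta\}$ for $0<\delta<\frac12$. For every continuous function $h$,
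\begin{equation}\label{noatom}
\P\Big(\max_{\delta\le\lambda\le1-\delta}\big(W^{(0)}(\lambda)-h(\lambda)\big)=0\Big)=0 .
\end{equation}
Indeed, $W^{(0)}(\lambda)/(1-\lambda)$ has independent increments. So the maximum of $(W^{(0)}(\lambda)-h(\lambda))/(1-\lambda)$ is the sum of the normal variable $W^{(0)}(\delta)/(1-\delta)$ and an independent variable.

Lemma~\ref{aux:max}(i) gives $\max_{K_\delta}|D_k|=O_P(d_n\sqrt t)$, which is $o_P(1)$ in both parts of the theorem. The drift $n^{-3/2}w_k\theta\rho_k$ equals $a_n\phi_t(k/n)$. The sums $S_k$ satisfy the functional central limit theorem, by Donsker's theorem or Lemma~\ref{aux:asip}. Hence
\begin{equation}\label{center}
\max_{k\in K_\delta}\frac{q|Z_k|}{b_k}\ \stackrel{\mathcal D}{\longrightarrow}\ \max_{\delta\le\lambda\le1-\delta}\frac{|\sigma W^{(0)}(\lambda)+a\phi_\tau(\lambda)|}{(\lambda(1-\lambda))^\gamma}.
\end{equation}
By \eqref{noatom}, the limit has no atom at $q$. Denoting its distribution function by $G_\delta$, we get $1-\P(\cR(K_\delta))\to G_\delta(q)$. Moreover, $G_\delta(q)\downarrow G(q)$ as $\delta\downarrow0$.

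For large $n$ we have $b_k\ge(q/\sigma)e^{(1/2-\gamma)|s_k|/2}$. Summing the bound of Lemma~\ref{lem:dec}(ii) over the cells, we find that for every $c>0$
\begin{equation}\label{tails}
\lim_{\delta\to0}\limsup_{n\to\infty}\P\big(|V_k+R_k|>c\,b_k\text{ for some }k\notin K_\delta\big)=0 .
\end{equation}
In part (i), $\theta$ is bounded. So $\theta\rho_k\le b_k/2$ outside $K_\delta$ for small $\delta$, and \eqref{tails} proves the claim.

In part (ii) we have $\tau=0$ and $b\to\infty$. By Remark~\ref{remB}(ii) we can assume $x<\infty$. Along a subsequence, $\theta/b\to\omega\le1$ and $(t(1-t))^{\gamma_n}\to\vartheta\le1$. By Remark~\ref{remW}(i),
\begin{equation}\label{drift}
\theta\rho_k/b_k\le(\theta/b)\,\rho_k^{2\gamma_n}.
\end{equation}
We distinguish three cases.

\emph{Case $\omega<1$.} Here $x=-\infty$, and \eqref{drift} stays below a constant smaller than $1$. By \eqref{tails}, the acceptance probability tends to $G(q)$.

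\emph{Case $\omega=\vartheta=1$.} Here $\gamma=0$, and $a=q$ by \eqref{ratio}. Since $\limsup_{\lambda\downarrow0}W^{(0)}(\lambda)/\lambda=\infty$ almost surely, $G(q)=0$. The acceptance probability is at most $G_\delta(q)+o(1)$ for every $\delta$, so it tends to zero.

\emph{Case $\omega=1$, $\vartheta<1$.} Here $\liminf\gamma_n\log b>0$, so Lemma~\ref{lem:loc} applies with $\eps_n=2\gamma_n$. For $k\notin\cN$, the ratio \eqref{drift} is at most $(\theta/b)b^{-\gamma_n/4}$, which eventually stays below a constant smaller than $1$. By \eqref{tails}, the rejection event agrees with $\{V_m>-x\}\cup\cR(K_\delta)$, up to a probability that vanishes as $n\to\infty$ and then $\delta\to0$. This proves the claim for $x=-\infty$. For finite $x$, note that the left side of \eqref{center} changes by $o_P(1)$ if we omit $D_k$, $R_k$ and the summands $f_0(\xi_i)$, $i\le m$. Lemma~\ref{lem:ind} with $K_1=0$ therefore gives
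\[
\P\big(\{V_m\le-x\}\cap\cR(K_\delta)^c\big)\to\Phi(-x/v)\,G_\delta(q).
\]
Letting $\delta\to0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th2}}

There need not be a limit process now. In place of \eqref{noatom} we use the following bound, whose error term is summable over dyadic scales.

\begin{lemma}\label{lem:anti}
Let $M\ge1$ and $y\ge0$, and let $\Gamma$ be a measurable function of $(\xi_i)_{i>M}$. Then
\[
\P\big(|S_M+\Gamma|\le y\sqrt M\big)\le C(y+M^{-1/12}),
\]
where $C$ does not depend on $M$, $y$ or $\Gamma$.
\end{lemma}

\begin{proof}
We can assume that $M$ is large. Place in $\{1,\dots,M\}$ as many blocks of length $l=\lfloor M^{3/4}\rfloor$ as possible, each followed by a gap of length $\lfloor M^{1/2}\rfloor$. Their number is $J\sim M^{1/4}$. The terms outside the blocks have a sum with variance $O(M^{3/4})$. This sum exceeds $M^{5/12}$ in absolute value with probability $O(M^{-1/12})$. By Lemma~\ref{aux:mix}(i), the block sums and $\Gamma$ can be made independent at a cost $J\beta(\lfloor M^{1/2}\rfloor)=O(M^{-3/4})$. By the central limit theorem and $\sigma>0$, the concentration function $Q(S_l,\sqrt l)$ is bounded away from $1$. We condition on $\Gamma$ and apply Lemma~\ref{aux:kr} to an interval of length $2(y+M^{-1/12})\sqrt M\ge\sqrt l$. Since $lJ\sim M$, the bound follows.
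\end{proof}

We can assume $x<\infty$, so that $\theta\le2b$ for large $n$. Condition (W2) remains true with $\eps=\min(\eps_n,\frac12)$. Put $r^*=(1+\eps/2)\log b$, and split the indices into $\cN$ and
\[
\cM=\{k:\tfrac18\log b<r_k<r^*\},\qquad\cF=\{k:r_k\ge r^*\}.
\]
For $k\in\cM$, \eqref{cone} and $1-(1-\eps)(1+\eps/2)\ge\eps/2$ yield
\[
\theta\rho_k/b_k\le2b^{-\eps/8}\to0,\qquad b_k\ge b^{\eps/2}e^{(r^*-r_k)/2}.
\]
Summing over the cells, we get $\E\max_{\cM}V_k^2/b_k^2\le Cb^{-\eps}\to0$. Hence $\P(\cR(\cM))\to0$, and Lemma~\ref{lem:loc} shows that
\begin{equation}\label{split}
\{\text{the test rejects}\}\approx\{V_m>-x\}\cup\cR(\cF).
\end{equation}
Next we show that rejections in $\cF$ are stable under small perturbations. Put
\[
A_n=\{|Y_k|>b_k\text{ for some }k\in\cF\},\qquad e_k=\min(k,n-k)^{-\nu/4}+b\rho_k .
\]

\begin{lemma}\label{lem:stab}
If the random variables $Y_k'$ satisfy $\max_{\cF}|Y_k'-Y_k|/e_k=O_P(1)$, then $\{|Y_k'|>b_k\text{ for some }k\in\cF\}\approx A_n$.
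\end{lemma}

\begin{proof}
It suffices to work on the event where $|Y_k'-Y_k|\le ce_k$ for all $k\in\cF$, with $c$ fixed. We discard the indices with $b_k=\infty$. We treat $k\le n/2$; the other indices are handled by time reversal. Let $B_j$ be the set of remaining indices in $\cF\cap[2^j,2^{j+1})$. For $k\in B_j$, we have $w_k/(n-k)\le2\sigma2^{j/2}$ and
\[
\frac{w_k}{n-k}Y_k=S_{2^j}+(S_k-S_{2^j})-\frac k{n-k}(S_n-S_k).
\]
So, for nonempty $B_j$, the variable
\[
M_j^\pm=\max_{k\in B_j}\frac{w_k}{n-k}(\pm Y_k-b_k)
\]
is the sum of $\pm S_{2^j}$ and a function of $(\xi_i)_{i>2^j}$. If exactly one of $|Y|$ and $|Y'|$ crosses the thresholds on $B_j$, then $|M_j^\pm|\le2\sigma c\,2^{j/2}\max_{B_j}e_k$ for one of the two signs. By Lemma~\ref{lem:anti}, this has probability at most $C(c\max_{B_j}e_k+2^{-j/12})$.

On $\cF$ we have $b\rho_k\le b^{-\eps/2}$. Also, $|s_k-s_{k'}|\ge(|j-j'|-1)\log2$ for $k\in B_j$ and $k'\in B_{j'}$. Summing a geometric series on each side of $m$ gives $\sum_j\max_{B_j}b\rho_k\le Cb^{-\eps/2}$. The blocks with $j\ge j_0$ therefore contribute at most
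\[
C(1+c)\big(b^{-\eps/2}+2^{-j_0\nu/4}+2^{-j_0/12}\big).
\]
For the finitely many $k<2^{j_0}$ in $\cF$, both $Y_k$ and $Y_k'$ are $O_P(1)$, while $b_k\to\infty$ by (W1). We let $n\to\infty$ and then $j_0\to\infty$.
\end{proof}

We apply this lemma twice. First we take $Y_k'=Z_k$. The terms $\theta\rho_k$ and $R_k$ are of the required order, so it remains to bound $D_k$. Lemma~\ref{aux:max}(i), applied on dyadic ranges, gives
\[
\max_{1\le l\le n}\,l^{-1/2-\nu/4}\Big|\sum_{j>n-l}(f_{-\Delta}-f_0)(\xi_j)\Big|=O_P(d_n).
\]
With \eqref{ident} we obtain, uniformly in $k\ge m$,
\[
|D_k|\le O_P(1)\big(\rho_k+c_kd_n(n-k)^{\nu/4}\big),\qquad
c_k:=\rho_k\sqrt{\frac N{n-k}}=\frac m{\sqrt{nk}}\le1 .
\]
By (K) and $\theta\le2b$, we have $d_n\le C(b/\sqrt N)^\nu$. So for $k\in\cF$, $k\ge m$,
\[
c_kd_n\le C(c_kb/\sqrt N)^\nu=C(b\rho_k)^\nu(n-k)^{-\nu/2}\le C(n-k)^{-\nu/2}.
\]
Thus $|D_k|\le O_P(1)e_k$ for these $k$. This argument did not use $t\le\frac12$, so time reversal gives the same for $k<m$. We conclude that $\cR(\cF)\approx A_n$.

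All of the above also applies to the height $0$, with the same $m$ and the same set $\cF$. In that case $x=-\infty$, and \eqref{split} gives $\P(A_n)=\alpha_n+o(1)$. This proves the theorem for $x=-\infty$.

Now let $x$ be finite. Let $K_1$ be the largest element of $\cF\cup\{0\}$ below $m$. If $\tau=0$, put $K_2=m$. Otherwise let $K_2$ be the smallest element of $\cF\cup\{n\}$ above $m$. We have $\rho_k^2\ge k/(2m)$ for $k\le m$, and $\rho_k^2\ge t(n-k)/n$ for $k\ge m$. As $\max_\cF\rho_k\to0$, the numbers $K_1,K_2$ are as required in Lemma~\ref{lem:ind}. Also, $K_2-K_1=O(N)$. Let $Y_k'$ be $Y_k$ with the summands $f_0(\xi_i)$, $K_1<i\le K_2$, removed. By \eqref{ident}, uniformly in $k\in\cF$,
\[
|Y_k'-Y_k|\le\frac{\rho_k}{\sigma\sqrt N}\,|S_{K_2}-S_{K_1}|=\rho_k\,O_P(1).
\]
By Lemma~\ref{lem:stab}, $A_n\approx A_n'$ for events $A_n'$ that do not involve the $\xi_i$ with $K_1<i\le K_2$. Now \eqref{split} and Lemma~\ref{lem:ind} give
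\[
1-\pi_n=\P(A_n'^c\cap\{V_m\le-x\})+o(1)=(1-\alpha_n)\Phi(-x/v)+o(1),
\]
which is the assertion. \qed

\subsection{Proof of Theorem \ref{th3}}

Put $B(\lambda)=W^{(0)}(\lambda)/\sqrt{\lambda(1-\lambda)}$. In logistic time, $B$ has the law of $e^{-s/2}W(e^s)$. By Lemma~\ref{aux:lil} and symmetry, $B(\lambda)^2-\ell_0(\lambda)^2\to-\infty$ almost surely at both ends of $(0,1)$. Hence $\sup_\lambda(B^2-\ell_0^2)$ is finite and attained. It is almost surely positive because $\ell_0(\frac12)=0$, and it has no atoms by \eqref{noatom}. So we can choose $c>0$ with
\[
\P\big(|B(\lambda)|>\ell_c(\lambda)\text{ for some }\lambda\in(0,1)\big)=\alpha .
\]
Under $H$, the argument for \eqref{center} shows that $\lim_{\delta\to0}\lim_{n\to\infty}\P(\cR(K_\delta))=\alpha$. By time reversal, it remains to show that rejections at $k\le\delta n$ are negligible. Lemmas \ref{aux:asip} and \ref{lem:dec}(i) give some $\zeta\in(0,\frac13]$ such that, uniformly in $k\le n/2$,
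\begin{equation}\label{asip}
|Z_k|\le|W(k)|/\sqrt k+O_P(1)\big(k^{-\zeta}+\sqrt{k/n}\big).
\end{equation}
For $k<\log n$, the right side is $O_P(\sqrt{\log\log\log n})$ by the law of the iterated logarithm, whereas $\ell_c(k/n)\ge\sqrt{\log\log n}$ for large $n$. Now consider $\log n\le k\le\delta n$. By scaling and Lemma~\ref{aux:lil}, we have $|W(k)|/\sqrt k\le\ell^-(k/n)$ for all these $k$, with a probability that tends to $1$ as $\delta\to0$, uniformly in $n$. For small $\lambda$, we have $\ell_c^2-(\ell^-)^2\ge\frac12\log L$, and hence $\ell_c-\ell^-\ge L^{-1/2}$. This margin absorbs the last term of \eqref{asip}, because
\[
L(k/n)^{1/2}\big(k^{-\zeta}+\sqrt{k/n}\big)\le o(1)+\sup_{\lambda\le\delta}\sqrt{\lambda L(\lambda)}.
\]
Letting $n\to\infty$ and then $\delta\to0$, we obtain $\alpha_n\to\alpha$.

Let $t(1-t)\to0$. Then $\ell_c(t)=\sqrt{2\log|s_m|}+o(1)\to\infty$. Condition (W1) is clear. We check (W2) with $\eps_n=\frac12$, that is,
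\[
\ell_c(k/n)\ge\ell_c(t)e^{-|s_k-s_m|/4}\qquad\text{for large }n.
\]
The derivative of $\log\ell_c$ with respect to $s$ tends to zero as $|s|\to\infty$. This gives the inequality when $|s_k-s_m|\le|s_m|/2$. For the other $k$, the right side is at most $\ell_c(t)e^{-|s_m|/8}\to0$, while $\ell_c\ge\sqrt c$. Theorem~\ref{th2} now yields the formula for $\pi_n$. \qed

\subsection{Proof of Theorem \ref{th4}}

Here $Z_k=\langle z_k,X\rangle$ for unit vectors $z_k\in\R^n$ that are orthogonal to the constants and satisfy $\langle z_k,z_l\rangle=e^{-|s_k-s_l|/2}$. Under the alternative $(m,\Delta)$, we can choose $\mu$ such that $X$ has mean $\theta z_m$. The subscript $0$ refers to a standard normal vector $X$.

(i) Suppose that $K$ cells $I_j$ contain a location satisfying \eqref{beat}. In each of them choose such a location $m_j$, with a corresponding height and value $\theta_j$. Let $\tilde Z_j=Z_{m_j}$ if $\theta_j\ge0$ and $\tilde Z_j=-Z_{m_j}$ otherwise. We use the truncated likelihood ratios
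\[
\Lambda_j=\exp\big(|\theta_j|\tilde Z_j-\theta_j^2/2\big)\,1_{\{\tilde Z_j\le y-\eta\}}.
\]
We have $\Lambda_j\le e^{(y-\eta)^2/2}$ and $\E_0\Lambda_j\le1$, so $\Var_0\Lambda_j\le e^{(y-\eta)^2/2}$. Since $\Phi'\le\frac12$,
\[
\E_0\Lambda_j=\Phi(y-\eta-|\theta_j|)\ge\Phi(y-|\theta_j|)-\eta/2 .
\]
On the other hand, \eqref{beat} gives
\[
\E_0[(1-\varphi)\Lambda_j]\le(1-\alpha)\Phi(y-|\theta_j|)-\eta .
\]
As $\E_0(1-\varphi)\ge1-\alpha$, it follows that $\Cov_0(\varphi,\Lambda_j)\ge\eta/2$. The $m_j$ lie in different cells, so for each $j$
\[
\sum_{j'}\langle z_{m_j},z_{m_{j'}}\rangle\le1+\frac2{1-e^{-1/2}}<7 .
\]
Lemma~\ref{aux:geb} now yields $\Var_0\sum_j\Lambda_j\le7Ke^{(y-\eta)^2/2}$. Using $\Var_0\varphi\le\frac14$ and the Cauchy--Schwarz inequality, we get
\[
\frac{K\eta}2\le\Cov_0\Big(\varphi,\sum_j\Lambda_j\Big)\le\frac12\big(7Ke^{(y-\eta)^2/2}\big)^{1/2}.
\]
This is the asserted bound on $K$.

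(ii) For each nonempty cell, let $y_j\in[0,\infty]$ be the infimum of those $y\ge0$ for which \eqref{beat} holds at some $m\in I_j$. If $y_j>0$, letting $y\uparrow y_j$ shows that
\begin{equation}\label{upper}
\pi_\varphi(m,\Delta)\le\Pi(|\theta|-y_j)+\eta\qquad\text{for all }m\in I_j,\ \Delta\in\R .
\end{equation}
Inequality \eqref{beat} persists when $y$ increases. So by part (i),
\begin{equation}\label{count}
\#\{j:y_j<y\}\le7\eta^{-2}e^{(y-\eta)^2/2}.
\end{equation}
We will use the $y_j$ as thresholds. Under $H$, the vector $(Z_k)$ has the law of the stationary process $e^{-s/2}W(e^s)$ at the times $s_k$. For $y\ge1$, cut a unit interval into $\lceil y^2\rceil$ pieces of equal length $h\le y^{-2}$. The reflection principle gives
\[
\P_0\Big(\max_{k\in I_j}|Z_k|>y\Big)\le\lceil y^2\rceil\,\P\Big(\sup_{r\le e^h}|W(r)|>y\Big)\le4y^2\exp(-y^2e^{-h}/2)\le8y^2e^{-y^2/2}.
\]
The right side is at most $8\int_y^\infty r^3e^{-r^2/2}\,dr$. By \eqref{count}, for $y_*\ge1$,
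\[
\sum_{j:\,y_j\ge y_*}\P_0\Big(\max_{k\in I_j}|Z_k|>y_j\Big)\le56\,\eta^{-2}e^{\eta^2/2}\int_{y_*}^\infty r^3e^{-\eta r}\,dr .
\]
We fix $y_*=y_*(\alpha,\eta)$ such that this is at most $\eta':=\min(\eta,\alpha/2)$. Let $z$ satisfy $\P_0(|Z_1|>z)=\alpha-\eta'$. Let $\varphi^*$ reject if $|Z_1|>z$, or if $|Z_k|>y_j$ for some $k\in I_j$ with $y_j\ge y_*$. This is a weighted CUSUM test of level $\alpha$.

We call a cell exceptional if $y_j<y_*$, or if it contains an $m$ with $\langle z_1,z_m\rangle>\eta$. The number of exceptional cells is at most
\[
K(\alpha,\eta)=7\eta^{-2}e^{y_*^2/2}+2\log(1/\eta)+2 .
\]
Let $m$ belong to any other cell $I_j$. Under the alternative $(m,\Delta)$, we have $\P(|Z_1|\le z)\le1-\alpha+\eta'$ and $\P(|Z_m|\le y_j)\le\Phi(y_j-|\theta|)$. By Lemma~\ref{aux:geb}, the indicators of these two events have covariance at most $\eta/4$. Therefore
\[
1-\pi_{\varphi^*}(m,\Delta)\le(1-\alpha+\eta')\Phi(y_j-|\theta|)+\eta/4\le1-\Pi(|\theta|-y_j)+2\eta .
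\]
Together with \eqref{upper}, this proves the claim. \qed

\section{Auxiliary results from the literature}\label{sec:aux}

In the first three lemmas, $(\xi_i)$ is strictly stationary with coefficients of absolute regularity $\beta(l)$, and $\E f(\xi)=0$. The coefficients do not change under time reversal.

\begin{lemma}[\citealp{Yo}]\label{aux:mix}
{\rm(i)} Consider $J+1$ successive blocks of the sequence whose index sets have distance at least $l$. Their joint law is within $J\beta(l)$ of the product of their laws in total variation.

{\rm(ii)} Let $h$ be a function of two such blocks, and let $r>1$. If the $L^r$-norm of $h$ is at most $M$ under both the joint law and the product law, then its means under the two laws differ by at most $4M\beta(l)^{1-1/r}$.
\end{lemma}

\begin{lemma}\label{aux:max}
{\rm(i)} {\rm(Doob's inequality; \citealp[Chapter 3]{Ri})} Suppose that the $\xi_i$ are independent and $p=2$, or that $p>2$ and $\sum_l l^{2/(p-2)}\beta(l)<\infty$. Then
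\[
\E\max_{k\le M}\Big(\sum_{i\le k}f(\xi_i)\Big)^2\le CM\|f\|_p^2,
\]
where $C$ does not depend on $f$ or $M$.

{\rm(ii)} {\rm(\citealp{Mo})} If $\Gamma_0=0$ and $\E(\Gamma_l-\Gamma_k)^2\le c(l-k)$ for $0\le k<l\le M$, then $\E\max_{k\le M}\Gamma_k^2\le cM(\log_2 2M)^2$.
\end{lemma}

\begin{lemma}[\citealp{MR}, Theorem 2.1]\label{aux:asip}
Let $2<p'<\min(p,3)$, $\|f\|_p<\infty$ and $\sum_l l^{p'-2}\beta(l)^{1-p'/p}<\infty$. Suppose that $(f(\xi_i))$ has long-run variance $\sigma^2>0$. Then, on an extended probability space, there is a Wiener process $W$ such that almost surely
\[
\sum_{i\le k}f(\xi_i)-\sigma W(k)=O\big(k^{1/p'}(\log k)^{1/2-1/p'}\big).
\]
\end{lemma}

\begin{lemma}[\citealp{Ro}]\label{aux:kr}
Let $Q(X,h)=\sup_z\P(z\le X\le z+h)$. There is an absolute constant $C$ such that, for independent copies $X_1,\dots,X_J$ of $X$ and $0<h\le h'$,
\[
Q(X_1+\dots+X_J,h')\le\frac{Ch'}{h\sqrt{J(1-Q(X,h))}} .
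\]
\end{lemma}

\begin{lemma}[Kolmogorov's test; \citealp{IM}, Section 1.8]\label{aux:lil}
Almost surely, $|W(\lambda)|\le\sqrt\lambda\,\ell^-(\lambda)$ for all sufficiently small $\lambda>0$, where
\[
\ell^-(\lambda)^2=2\log\log(1/\lambda)+\tfrac72\log\log\log(1/\lambda).
\]
\end{lemma}

\begin{lemma}[\citealp{Ge}]\label{aux:geb}
If $(Z,Z')$ is bivariate normal with correlation $\rho$, and $h(Z)$ and $h'(Z')$ are square integrable, then $|\Cov(h(Z),h'(Z'))|\le|\rho|\,(\Var h(Z)\Var h'(Z'))^{1/2}$.
\end{lemma}

\end{document}
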